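\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Generic rank-completing perturbations of singular\\ Hermitian pencils: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hochstenbach, Mehl, and Plestenjak studied generic complex Hermitian rank-completing perturbations of a singular Hermitian pencil, with prescribed eigenvalues different from those of the pencil. They showed that the regular part is retained, including its sign characteristic, and that true, prescribed, and random eigenvalues can be told apart by their eigenvectors. We give a shorter proof. Three elementary congruences take the Thompson canonical form to a block form from which all assertions can be read off, and a single discriminant settles genericity. The same form gives their theorem on generic projections. It also proves their conjecture that, for real symmetric pencils and generic real symmetric rank-completing perturbations, all random eigenvalues have algebraic multiplicity two.
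\end{abstract}

\noindent{\small\textbf{Key words.} Singular Hermitian pencil, rank-completing perturbation, projection, sign characteristic, anti-triangular form, pole placement.

\smallskip\noindent\textbf{AMS subject classifications.} 15A22, 15A18, 15A21, 47A55, 65F15.}

\section{Introduction}
This paper concerns the eigenvalue problem for an $n\times n$ pencil
\[
H(\lambda)=A-\lambda B,\qquad A=A^*,\quad B=B^*,
\]
whose normal rank $\max_{\mu\in\C}\rank H(\mu)$ equals $n-k$ with $k>0$. Its eigenvalues are the points where the rank falls below $n-k$. Such singular pencils arise, for instance, in optimal control and in vibration analysis; see \cite{HMP3}.

The classical way to find the eigenvalues is to split off the regular part by a staircase reduction \cite{VD}. Hochstenbach, Mehl, and Plestenjak instead make the pencil regular, by a random perturbation of rank $k$ \cite{HMP1}, or by a projection or an augmentation \cite{HMP2}. The conditioning of these methods is analyzed in \cite{KP}. To keep the Hermitian structure, they use in \cite{HMP3} the \emph{rank-completing perturbation}
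\begin{equation}\label{eq:pert}
H_\tau(\lambda)=H(\lambda)+\tau\,UD(\lambda)U^*,\qquad U\in\C^{n,k},\quad \tau\in\R\setminus\{0\},
\end{equation}
where $D(\lambda)=D_A-\lambda D_B$ is a regular Hermitian $k\times k$ pencil. The case $k=1$ goes back to Mehl, Mehrmann, and Wojtylak \cite{MMW}.

Suppose that $D$ and $H$ have no common eigenvalue and that $U$ is generic. The main result of \cite{HMP3} (Theorems 3.2 and 3.5, collected in Summary 3.7) says that $H_\tau$ is then regular and contains the regular part of $H$ as a direct summand under congruence. Its eigenvalues are \emph{true} (those of $H$), \emph{prescribed} (those of $D$), or \emph{random} (the others, which are simple and nonreal). For right and left eigenvectors $x$ and $y$, the three cases are characterized by the vanishing of both, neither, or exactly one of $U^*x$ and $U^*y$.

The proof in \cite{HMP3} has four stages. A linear system built from Kronecker products removes the component of $U$ in the regular part. A special perturbation shows that the complementary block is generically regular. The random eigenvalues are then found from a polynomial basis of the null space. Finally, their left eigenvectors come from determining the Kronecker structure of an auxiliary pencil in $\tau$. Each of the first three stages has its own genericity arguments, and infinite eigenvalues are handled by M\"obius transformations. The later proof for unstructured matrix polynomials \cite[Thm.~3.2]{HMP4} avoids canonical forms, but it assumes semisimple eigenvalues and still analyzes the auxiliary pencil.

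Like \cite{HMP3}, we start from the Thompson canonical form. Our observation is that this form has $k$ coordinates which occur in only one constant off-diagonal block and its transpose. Replacing them by $U^*x$ moves the whole perturbation into one diagonal block and keeps the pencil block anti-triangular, up to the order of the blocks. The eigenvalues are then visible and the eigenvectors follow by back substitution. This replaces all four stages, and no result of \cite{HMP1,HMP2,HMP3,HMP4} is used.

The ingredients have precedents. A basis that confines the perturbation to one block appears in \cite[Sec.~4]{HMP2}, and anti-triangular forms of Hermitian pencils are studied in \cite{Mehl}. Viewing singular Kronecker blocks as a controllable system whose poles can be placed is classical \cite{Bru,Won}. Boley and Van Dooren \cite{BVD} place new eigenvalues of a pencil by appending rows, and the link between such placement and rank completion is noted in \cite[Rem.~3.7]{HMP2}. Our last congruence is a Sylvester-type elimination as in \cite[Prop.~3.1]{HMP3}; since it comes after the change of coordinates, it can be written down explicitly. Proving genericity by a discriminant and one example is also done in \cite{HMP3}.

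Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:pert} contains the proof of the main theorem. Projections are treated in Section~\ref{sec:proj} and the real symmetric conjecture in Section~\ref{sec:real}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
A \emph{polynomial in a matrix} $U$ means a polynomial, possibly with complex coefficients, in the real and imaginary parts of the entries of $U$. A set of real or complex matrices is \emph{generic} if it contains $\{U: p(U)\ne0\}$ for a polynomial $p$ that does not vanish identically. This is the notion used in \cite{HMP3}, as one sees by passing to $|p|^2$.

For a pencil $X(\lambda)=X_A-\lambda X_B$ we put $X(\infty)=X_B$. A right Jordan chain of a regular pencil $X$ at $\mu\in\C\cup\{\infty\}$ is a sequence $x_1\neq0,x_2,\dots,x_\ell$ with $X(\mu)x_1=0$ and $X(\mu)x_j=X_Bx_{j-1}$ for $j\ge2$; if $\mu=\infty$, the right-hand side is $X_Ax_{j-1}$. If $X$ is Hermitian, then $X(\mu)^*=X(\overline\mu)$, where $\overline\infty=\infty$. Hence its spectrum is closed under conjugation, and its left eigenvectors and Jordan chains at $\mu$ are its right ones at $\overline\mu$.

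We need only the following part of the canonical form under congruence. See \cite{Tho76} for the complex case, \cite{Tho91} for the real case, and \cite{LR} for both.

\begin{theorem}[Thompson canonical form]\label{thm:tcf}
Let $H$ be an $n\times n$ Hermitian pencil of normal rank $n-k$. There are a nonsingular matrix $Q$, a regular Hermitian pencil $R$, and integers $m_1,\dots,m_k\ge0$ such that
\[
Q^*HQ=\diag\left(R,\begin{bmatrix}0&L_{m_1}\\ L_{m_1}^\top&0\end{bmatrix},\dots,
\begin{bmatrix}0&L_{m_k}\\ L_{m_k}^\top&0\end{bmatrix}\right),
\]
where $L_m(\lambda)=[\,0\ \ I_m\,]-\lambda[\,I_m\ \ 0\,]$ is $m\times(m+1)$. If $H$ is real, then $Q$ can be chosen real.
\end{theorem}

The \emph{regular part} $R(\lambda)=R_A-\lambda R_B$ is unique up to congruence and carries the eigenvalues and the sign characteristic of $H$. The $m_j$ are the \emph{minimal indices}. Throughout, $M=m_1+\dots+m_k$, so that $R$ has size $r=n-2M-k$. Blocks of size zero are allowed.

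We have $L_m(\lambda)=[\,N_m-\lambda I\ \ e_m\,]$, where $N_m$ is the upper triangular nilpotent Jordan block of size $m$. Collecting the last columns of the $L_{m_j}$ by a permutation, we may assume that
\begin{equation}\label{eq:start}
H(\lambda)=\begin{bmatrix}
R(\lambda)&0&0&0\\
0&0&0&N^*-\lambda I\\
0&0&0&G^*\\
0&N-\lambda I&G&0
\end{bmatrix},
\qquad\text{with block sizes } r,\,M,\,k,\,M.
\end{equation}
Here $N=\diag(N_{m_1},\dots,N_{m_k})$, and column $j$ of $G\in\R^{M,k}$ is $e_{m_1+\dots+m_j}$ if $m_j>0$ and zero otherwise. Nothing is lost by assuming \eqref{eq:start}: a congruence with a fixed $Q$ replaces $U$ by $Q^*U$ and a vector $x$ by $Q^{-1}x$, which affects neither genericity nor $U^*x$.

The pair $(N,G)$ has two standard properties.
\begin{itemize}
\item[(P1)] The matrix $[\,N-\mu I\ \ G\,]$ has full row rank for every $\mu\in\C$. Indeed, the last $m$ columns of $L_m(\mu)$ form a unit triangular matrix.
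\item[(P2)] Any $M$ complex numbers are the eigenvalues of $N-GF$ for some $F\in\C^{k,M}$, which can be taken real if the numbers are real. Indeed, if row $j$ of $F$ is supported on the columns belonging to $N_{m_j}$, then $N-GF$ is a direct sum of companion matrices whose last rows we may choose freely.
\end{itemize}

\section{Hermitian rank-completing perturbations}\label{sec:pert}
Let $H$ be as in \eqref{eq:start} and partition $U^*=[\,V_1\ \ V_2\ \ V_3\ \ V_4\,]$ accordingly. Whenever the $k\times k$ block $V_3$ is nonsingular, we define
\[
K=N-GV_3^{-1}V_2
\]
and denote its eigenvalues, with multiplicity, by $\alpha_1,\dots,\alpha_M$.

\begin{proposition}\label{prop:form}
Suppose that $V_3$ is nonsingular and that $\alpha_1,\dots,\alpha_M$ are distinct and are not eigenvalues of $R$. Put $\Lambda=\diag(\alpha_1,\dots,\alpha_M)$. Then there are a nonsingular matrix $T$, a matrix $C\in\C^{M,k}$ without zero rows, and a Hermitian pencil $E$, all independent of $\tau$ and $D$, such that
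\begin{equation}\label{eq:form}
T^*H_\tau(\lambda)T=\begin{bmatrix}
R(\lambda)&0&0&0\\
0&0&0&\Lambda^*-\lambda I\\
0&0&\tau D(\lambda)&C^*\\
0&\Lambda-\lambda I&C&E(\lambda)
\end{bmatrix},
\qquad U^*T=[\,0\ \ 0\ \ I_k\ \ 0\,],
\end{equation}
for all real $\tau$, including $\tau=0$, where $H_0=H$.
\end{proposition}

\begin{proof}
In view of the formula for $U^*T$, it suffices to treat $\tau=0$. We construct $T=T_1T_2T_3$.

\emph{Step 1: make $U^*x$ the third block coordinate.} Let $T_1$ be the identity with its third block row replaced by $V_3^{-1}[\,-V_1\ \ {-V_2}\ \ I\ \ {-V_4}\,]$. Then $U^*T_1=[\,0\ \ 0\ \ I\ \ 0\,]$ and
\[
T_1^*H(\lambda)T_1=\begin{bmatrix}
R(\lambda)&0&0&Z^*\\
0&0&0&K^*-\lambda I\\
0&0&0&C^*\\
Z&K-\lambda I&C&E
\end{bmatrix},
\]
with $C=GV_3^{-1}$, $Z=-CV_1$, and $E=-CV_4-V_4^*C^*$. The matrix $[\,K-\mu I\ \ C\,]$ arises from $[\,N-\mu I\ \ G\,]$ by invertible column operations, so it has full row rank by (P1).

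\emph{Step 2: diagonalize $K$.} Let $S^{-1}KS=\Lambda$ and $T_2=\diag(I,S,I,S^{-*})$. This congruence replaces $K$ by $\Lambda$; we keep the names $C,Z,E$ for the other transformed blocks. Since $[\,\Lambda-\alpha_iI\ \ C\,]$ has full row rank, row $i$ of $C$ is nonzero.

\emph{Step 3: remove $Z$.} Define $Y\in\C^{M,r}$ row by row through $e_i^*Y=-e_i^*Z\,R(\alpha_i)^{-1}$. Since $R(\lambda)-R(\alpha_i)=(\alpha_i-\lambda)R_B$, we have
\[
Z+YR(\lambda)-(\Lambda-\lambda I)YR_B=0.
\]
The left-hand side is the $(4,1)$ block after the congruence with the nonsingular matrix
\[
T_3=\begin{bmatrix}I&0&0&Y^*\\ -YR_B&I&0&0\\ 0&0&I&0\\ 0&0&0&I\end{bmatrix}.
\]
By symmetry the $(1,4)$ block vanishes too. The only other block that changes is $E$, which becomes $E+YZ^*+ZY^*+YR(\lambda)Y^*$. Finally, $T_2$ and $T_3$ both have third block row $[\,0\ \ 0\ \ I\ \ 0\,]$, so $U^*T=U^*T_1$.
\end{proof}

We write the pencil in \eqref{eq:form} as $\diag(R,R_{\rm new})$. As $R_{\rm new}$ is block anti-triangular,
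\begin{equation}\label{eq:det}
\det R_{\rm new}(\lambda)=(-1)^M\,\tau^k\det D(\lambda)\prod_{i=1}^M(\lambda-\alpha_i)(\lambda-\overline\alpha_i).
\end{equation}

\begin{lemma}\label{lem:gen}
Let $\Sigma\subset\C$ be finite. Call $U$ \emph{admissible} if $V_3$ is nonsingular and $\alpha_1,\dots,\alpha_M$, $\overline\alpha_1,\dots,\overline\alpha_M$ are $2M$ distinct numbers outside $\Sigma$. The admissible matrices form a generic subset of $\C^{n,k}$.
\end{lemma}

\begin{proof}
For $F\in\C^{k,M}$ let $\delta(F)$ be the discriminant of the monic polynomial
\begin{equation}\label{eq:disc}
\det\big(\lambda I-(N-GF)\big)\cdot\det\big(\lambda I-(N-GF)^*\big)\cdot\prod_{s\in\Sigma}(\lambda-s),
\end{equation}
with $\delta=1$ if $M=0$. Then $\delta$ is a polynomial in $F$, and $\delta\not\equiv0$ by (P2). A matrix $U$ is admissible exactly when $\det V_3\ne0$ and $\delta(V_3^{-1}V_2)\ne0$. For an integer $\ell>\deg\delta$, Cramer's rule shows that
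\[
|\det V_3|^{2\ell}\,\delta(V_3^{-1}V_2)
\]
extends to a polynomial in $U$ that vanishes whenever $V_3$ is singular. It is not identically zero, because $V_3^{-1}V_2$ takes every value in $\C^{k,M}$.
\end{proof}

\begin{theorem}[{Cf.\ \cite[Thms.~3.2 and 3.5]{HMP3}}]\label{thm:main}
Let $H$ be an $n\times n$ singular Hermitian pencil of normal rank $n-k$, with regular part $R$ and with minimal indices summing to $M$. Let $D$ be a regular Hermitian $k\times k$ pencil that shares no finite or infinite eigenvalue with $H$. Then there is a generic set $\Omega\subseteq\C^{n,k}$ such that, for all $U\in\Omega$ and all $\tau\in\R\setminus\{0\}$, the pencil \eqref{eq:pert} has the following properties.
\begin{enumerate}
\item \emph{(Spectrum.)} There is a nonsingular $T$, independent of $\tau$, with $T^*H_\tau T=\diag(R,R_{\rm new})$. The pencil $R_{\rm new}$ is regular and shares no eigenvalue with $R$. Its eigenvalues are those of $D$, with the same algebraic multiplicities, and $2M$ further eigenvalues $\alpha_1,\dots,\alpha_M,\overline\alpha_1,\dots,\overline\alpha_M\in\C\setminus\R$, which are simple and independent of $\tau$.
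\item \emph{(True eigenvalues.)} Every eigenvalue $\mu$ of $H$ is an eigenvalue of $H_\tau$. The right and left Jordan chains of $H_\tau$ at $\mu$ do not depend on $\tau$, and all their vectors lie in $\ker U^*$.
\item \emph{(Prescribed eigenvalues.)} If $\gamma$ is an eigenvalue of $D$, then the right and left null spaces of $H_\tau(\gamma)$ do not depend on $\tau$, and $U^*$ maps them bijectively onto those of $D(\gamma)$. In particular, they meet $\ker U^*$ only in $0$.
\item \emph{(Random eigenvalues.)} For $i=1,\dots,M$ there are vectors $x_i,w_i,z_i$, independent of $\tau$, such that $x_i$ is a right and $y_i=w_i+\tau z_i$ a left eigenvector of $H_\tau$ at $\alpha_i$, with $U^*x_i=0$ and $U^*y_i\ne0$. At $\overline\alpha_i$, the vector $x_i$ is a left and $y_i$ a right eigenvector.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of admissible matrices, with $\Sigma$ the set of finite eigenvalues of $R$ and of $D$. It is generic by Lemma~\ref{lem:gen}, and Proposition~\ref{prop:form} applies to every $U\in\Omega$. We work in the coordinates of \eqref{eq:form}, in which a vector $v=(v_1,v_2,v_3,v_4)$ satisfies $U^*v=v_3$. In 2 and 3 it suffices to consider right vectors, since left vectors are right vectors at the conjugate eigenvalue.

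1) This follows from \eqref{eq:det} and admissibility. The point $\infty$ is included: its algebraic multiplicity is the size of the pencil minus the degree of the determinant, which is $k-\deg\det D$ for both $R_{\rm new}$ and $D$.

2) The point $\mu$ is an eigenvalue of $R$, and $R_{\rm new}(\mu)$ is nonsingular. By induction along a Jordan chain, the last three blocks of each of its vectors vanish. So the chains of $H_\tau$ at $\mu$ are exactly the chains of $R$ padded with zeros.

3) The pencils $R$, $\Lambda-\lambda I$, and $\Lambda^*-\lambda I$ are nonsingular at $\gamma$. Read from top to bottom, $H_\tau(\gamma)v=0$ is therefore equivalent to
\[
v_1=0,\qquad v_4=0,\qquad D(\gamma)v_3=0,\qquad v_2=(\gamma I-\Lambda)^{-1}Cv_3,
\]
where the last equation is $v_2=0$ if $\gamma=\infty$. These conditions do not involve $\tau$, and each $v_3\in\ker D(\gamma)$ gives exactly one solution.

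4) The vector $x_i=(0,e_i,0,0)$ satisfies $H_\tau(\alpha_i)x_i=0$ and $U^*x_i=0$. Put $\beta=\overline\alpha_i$. By admissibility, $D(\beta)$ and $\beta I-\Lambda$ are nonsingular, so we may define
\[
d=-D(\beta)^{-1}C^*e_i,\qquad
y_i=\Big(0,\ \ (\beta I-\Lambda)^{-1}\big(Cd+\tau E(\beta)e_i\big),\ \ d,\ \ \tau e_i\Big).
\]
Substitution in \eqref{eq:form} gives $H_\tau(\beta)y_i=0$. The vector $y_i$ has the form $w_i+\tau z_i$, and $U^*y_i=d\ne0$ because row $i$ of $C$ is nonzero. Taking conjugate transposes gives the claims on left eigenvectors.
\end{proof}

\begin{remark}
Items 1 and 2 give \cite[Thm.~3.2]{HMP3}, with $P=T^*$, and items 1, 3, and 4 give \cite[Thm.~3.5]{HMP3}. The latter theorem assumes that the eigenvalues of $D$ are semisimple, which we do not need. If they are, then by 1 and 3 they remain semisimple for $H_\tau$, as stated in \cite[Summary~3.7]{HMP3}. Since $R$ is split off by a congruence, the true eigenvalues keep their partial multiplicities and their sign characteristic.
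\end{remark}

\section{Hermitian projections}\label{sec:proj}
Restricting the pencil to $\ker U^*$ deletes the third block row and column of \eqref{eq:form}. This yields the projection theorem.

\begin{theorem}[{Cf.\ \cite[Thm.~4.3]{HMP3}}]\label{thm:proj}
Let $H$, $R$, and $M$ be as in Theorem~\ref{thm:main}. For all $W$ in a generic subset of $\C^{n,n-k}$ the following hold.
\begin{enumerate}
\item The pencil $W^*HW$ is regular and congruent to $\diag(R,R_{\rm ran})$, where $R_{\rm ran}$ has size $2M$ and its eigenvalues are simple, nonreal, and different from those of $R$.
\item Let the columns of $W_\perp\in\C^{n,k}$ be a basis of $\ker W^*$, and let $x$ and $y$ be right and left eigenvectors of $W^*HW$ at $\mu\in\C\cup\{\infty\}$. Then $\mu$ is an eigenvalue of $H$ if and only if $W_\perp^*H(\mu)Wx=0$ and $y^*W^*H(\mu)W_\perp=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $W$ has full rank, then $[\,W\ \ W_\perp\,]$ is nonsingular, and the two conditions in 2 are equivalent to
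\begin{equation}\label{eq:test}
H(\mu)Wx=0,\qquad (Wy)^*H(\mu)=0.
\end{equation}
In this form the theorem is invariant under $H\mapsto Q^*HQ$, $W\mapsto Q^{-1}W$, so we may assume \eqref{eq:start}. Fix $D(\lambda)=(\gamma-\lambda)I_k$, where $\gamma\in\R$ is not an eigenvalue of $H$, and take $\Sigma$ as in the proof of Theorem~\ref{thm:main}.

Let $W_3$ be the third block row of $W$, and let $\widehat W$ be the square matrix formed by the other three. If $\widehat W$ is nonsingular, define $U$ by
\[
[\,V_1\ \ V_2\ \ V_4\,]=-W_3\widehat W^{-1},\qquad V_3=I_k.
\]
Then the columns of $W$ are a basis of $\ker U^*$. The matrix $V_3^{-1}V_2$ has denominator $\det\widehat W$ and takes every value, already for $\widehat W=I$. The proof of Lemma~\ref{lem:gen}, with $\det\widehat W$ in place of $\det V_3$, shows that for generic $W$ the matrix $U$ is defined and admissible.

1) Block columns 1, 2, and 4 of $T$ form another basis of $\ker U^*$. By \eqref{eq:form}, $W^*HW$ is congruent to $\diag(R,R_{\rm ran})$ with
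\[
R_{\rm ran}(\lambda)=\begin{bmatrix}0&\Lambda^*-\lambda I\\ \Lambda-\lambda I&E(\lambda)\end{bmatrix}.
\]
This pencil is regular, with eigenvalues $\alpha_i$ and $\overline\alpha_i$.

2) If $\mu$ is an eigenvalue of $R$, then $R_{\rm ran}(\mu)$ is nonsingular. Hence $T^{-1}Wx=(v,0,0,0)$ with $R(\mu)v=0$, and $H(\mu)Wx=0$ by \eqref{eq:form}. The same argument applies to $y$ at $\overline\mu$. Conversely, \eqref{eq:test} makes $Wx$ and $Wy$ right and left eigenvectors of $H_\tau$ at $\mu$ that both lie in $\ker U^*$. By Theorem~\ref{thm:main}, this is possible only at a true eigenvalue.
\end{proof}

\section{Real symmetric pencils}\label{sec:real}
If all data are real, then $K$ and $K^*$ have the same eigenvalues, and the product in \eqref{eq:det} is a square. This proves \cite[Conj.~5.3]{HMP3}. The case $k=1$ is due to \cite{MMW}; we do not know of an earlier proof for general $k$.

\begin{theorem}\label{thm:real}
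Let $H$ be a real symmetric singular $n\times n$ pencil of normal rank $n-k$, with minimal indices summing to $M$, and let $D$ be any regular real symmetric $k\times k$ pencil. For all $U$ in a generic subset of $\R^{n,k}$ and all $\tau\in\R\setminus\{0\}$, the pencil $H_\tau=H+\tau UDU^\top$ is regular. Its spectrum consists of the eigenvalues of $H$, those of $D$, and $M$ further distinct finite eigenvalues, which are independent of $\tau$ and have algebraic multiplicity exactly two.
\end{theorem}

\begin{proof}
By the real case of Theorem~\ref{thm:tcf} we may assume \eqref{eq:start} while keeping $U$, and hence $K$, real. Let $\Sigma$ be the set of finite eigenvalues of $R$ and of $D$. Repeat the proof of Lemma~\ref{lem:gen} for real $F$ and $U$, omitting the second determinant in \eqref{eq:disc}. The discriminant does not vanish identically, by the real case of (P2). So for generic real $U$ the block $V_3$ is nonsingular and $K$ has $M$ distinct eigenvalues outside $\Sigma$.

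Proposition~\ref{prop:form} now applies, with a possibly complex $T$, and \eqref{eq:det} gives
\[
\det H_\tau(\lambda)=c\,\tau^k\det R(\lambda)\,\det D(\lambda)\,\big(\det(\lambda I-K)\big)^2,\qquad c\ne0.
\]
This proves regularity and the claims on finite eigenvalues. Since $n=r+k+2M$, a comparison of degrees shows that the multiplicity of $\infty$ is the sum of its multiplicities for $R$ and $D$.
\end{proof}

\begin{example}
Let
\[
H(\lambda)=\begin{bmatrix}1-\lambda&0&0&0\\0&0&0&-\lambda\\0&0&0&1\\0&-\lambda&1&0\end{bmatrix},
\qquad U^*=[\,1\ \ {-\alpha}\ \ 1\ \ 0\,],\qquad D(\lambda)=2-\lambda,
\]
with $\alpha\notin\{1,2\}$. Here $N=0$, $G=1$, and $K=\alpha$, and
\[
\det H_\tau(\lambda)=-\tau\,(1-\lambda)(2-\lambda)(\lambda-\alpha)(\lambda-\overline\alpha).
\]
The vector $(0,1,\alpha,0)\in\ker U^*$ is a right eigenvector at $\alpha$ and a left eigenvector at $\overline\alpha$. For nonreal $\alpha$ these are two simple random eigenvalues. For real $\alpha$ they merge into a double eigenvalue, at which this vector passes both orthogonality tests although $\alpha$ is not an eigenvalue of $H$.
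\end{example}

\section{Conclusions}\label{sec:concl}
The theorems of \cite{HMP3} on generic Hermitian rank-completing perturbations and projections both follow from the form \eqref{eq:form}. In it, the true, prescribed, and random eigenvalues occupy separate blocks, and the random ones are the eigenvalues of $K=N-GV_3^{-1}V_2$ and of $K^*$. For generic complex $U$ these two spectra are disjoint, and the random eigenvalues are simple. For real symmetric data and generic real $U$ they coincide, and the random eigenvalues are double.

\end{document}
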